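# Lower Bounds for Min-Consensus Line Searches in Accelerated Dual Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A line search can be distributed by letting every node propose a stepsize in $[0,1]$ from local information and adopting the smallest proposal. Zargham, Ribeiro and Jadbabaie introduced such a search for Accelerated Dual Descent (ADD), aiming at two properties of Armijo backtracking: descent at every point and unit stepsize near the optimum. We prove a lower bound for all rules of this form with these two properties. Fix the ADD order and any information radius. For large condition number $K$ and small enough $\epsilon$, we construct a network flow problem that centralized backtracking solves exactly in two iterations, while every such rule needs $\Omega(K^2\log(1/\epsilon))$ iterations to reach relative accuracy $\epsilon$. The bound is linear in the size of the network, and a fixed stepsize matches it up to a constant factor. It extends to deterministic anonymous descent protocols with memory and any number of min-consensus rounds, provided they do not know the network size.

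## I. Introduction

Dual descent is attractive in network optimization because good descent directions can be computed through exchanges between nearby nodes. The ADD-$N$ method of [1], for example, approximates the Newton direction with $N$-hop information. The stepsize is harder to distribute, since the Armijo test involves a sum over the whole network. Zargham, Ribeiro and Jadbabaie [2] proposed that each node backtrack on a local test and that the network use the minimum of the resulting stepsizes. They state two guarantees: unit stepsize near the optimum, and strict decrease elsewhere. For condition number $K$, their decrease estimate yields $O(K^3N^{-1}\log(1/\epsilon))$ iterations. Their simulations suggest that the local search performs as well as the centralized one.

Local backtracking followed by minimum or maximum consensus has since become a common ingredient of adaptive decentralized methods [3]–[6]. These works use other directions and merit functions, and they prove upper bounds. Lower bounds for decentralized optimization such as [7] count oracle calls and communication rounds, and do not isolate the cost of choosing the stepsize. For centralized Newton methods, an $O(K^2\log(1/\epsilon))$ upper bound is standard [8, Section 9.5], [9], and examples of failure without strong convexity appear in [10]. We know of no earlier iteration lower bound for the class of local line searches.

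We consider every rule in which a node's proposal depends on the current iterate within $R$ hops, the minimum proposal never increases the dual objective, and the minimum is one at the optimum (Section III). Nodes may know the entire problem, including its solution, and the rule may change at every iteration. For each $N$ and $R$ and all large $K$ we prove the following.

1. There are bounded-degree problems that centralized backtracking solves in two iterations and on which every local rule needs $\Omega(K^2(N+1)^{-1}\log(1/\epsilon))$ iterations, provided $\epsilon$ is below a constant multiple of $K^{-2}$. For fixed $R$ this bound is linear in the number of nodes (Section IV-B). A one-hop rule with a fixed stepsize needs $O(K^2\log(1/\epsilon))$ iterations. For fixed $N$, the exponent 3 that results from [2] can therefore be improved to 2 and no further.

2. Suppose the initial gap, normalized by the smoothness constants, is at most $\bar\Delta$. If $N$ is fixed and $\bar\Delta$ exceeds a fixed power of $K$, the first unit step can be delayed for $\Omega(K^2\log\bar\Delta)$ iterations (Section IV-C).

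3. Both bounds hold for deterministic anonymous descent protocols that have memory and unlimited min-consensus rounds but do not know the network size. If such a protocol is nonmonotone and only keeps the objective below its initial value, it can still need $\Omega(K)$ iterations to halve the gap (Section IV-D).

The reduction to independent subnetworks uses indistinguishability and replication arguments familiar from distributed computing [11]–[13]. The main work is to keep the stepsize small for many iterations, whatever stepsizes the rule selects. We do this with a staggered family of small subnetworks, one of which has always just entered a region where the ADD direction is far too long.

## II. Network Optimization

Let $\mathcal G$ be a connected directed graph with $n$ nodes and node-edge incidence matrix $A$. Hop distances ignore directions. Given rates $b$ with $\mathbf 1'b=0$, the network flow problem is to minimize $\sum_e\phi_e(x^e)$ subject to $Ax=b$. Each cost $\phi_e$ is twice continuously differentiable, with $\phi_e''>0$ and $\phi_e'$ onto $\mathbb R$.

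### A. Dual Formulation

Let $\psi_e$ be the convex conjugate of $\phi_e$. The *tension* of edge $e=(i,j)$ is $y^e=\lambda^i-\lambda^j$. The dual problem is to minimize
$$q(\lambda)=\sum_e\psi_e(y^e)-b'\lambda ,$$
and we write $q^*$ for its optimal value. At tension $y$ the edge has flow $x_e(y)=\psi_e'(y)$ and *conductance* $w_e(y)=\psi_e''(y)$. The gradient and Hessian of $q$ are
$$g=Ax-b,\qquad H=A\,\mathrm{diag}(w)\,A'.$$
Every continuous function bounded between two positive constants is the conductance of an admissible cost.

### B. Accelerated Dual Descent

Write $H=D-B$, where $D$ is the diagonal of $H$. For $N\ge0$, the ADD-$N$ iteration [1] is
$$\lambda_{k+1}=\lambda_k+\alpha_kd(\lambda_k),\qquad d=-\bar Hg,\qquad \bar H=\sum_{r=0}^N(D^{-1}B)^rD^{-1}. \tag{1}$$
Equivalently, $\bar H=D^{-1/2}f(P)D^{-1/2}$, where $P=D^{-1/2}BD^{-1/2}$ and $f(t)=1+t+\dots+t^N$. The spectrum of $P$ lies in $[-1,1]$, where $f\ge0$.

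## III. Local Line Searches

Our benchmark is the usual backtracking search.

**Algorithm 1 (centralized).** Given $\sigma\in(0,1/2)$ and $\beta\in(0,1)$, return the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that $q(\lambda+\alpha d)\le q(\lambda)+\sigma\alpha g'd$.

**Definition 1.** An *$R$-local line search* for a given problem is a family of functions $a_i:\mathbb R^n\to[0,1]$, where $a_i(\lambda)$ depends only on the entries of $\lambda$ within $R$ hops of node $i$. The stepsize $\alpha(\lambda)=\min_ia_i(\lambda)$ must satisfy:

- **(U)** $\alpha(\lambda)=1$ whenever $\lambda$ minimizes $q$;
- **(D)** $q(\lambda+\alpha(\lambda)d(\lambda))\le q(\lambda)$ for every $\lambda$.

An *$R$-local run* is a sequence (1) in which each $\alpha_k$ is the output at $\lambda_k$ of some $R$-local line search.

The functions $a_i$ need not be continuous or computable, and may be tailored to the problem. The search used at iteration $k$ may be selected arbitrarily, for instance from earlier stepsizes or random bits.

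The proposals in [2] depend on $\lambda$ within $2N+1$ hops, and (U) and (D) are weak forms of the two theorems stated there. That search is therefore covered on any problem where it has those properties. We do not use the theorems of [2]. Their proofs identify the gradient of each local objective with a neighborhood restriction of $g$, which cannot hold at every node when $g\ne0$, because the local gradients sum to $g$. For upper bounds we use the following one-hop rule instead.

**Algorithm 2 (fixed stepsize).** Given $\hat\alpha\in(0,1]$ and $\eta\ge0$, node $i$ proposes $1$ if $|g^i|\le\eta$ and proposes $\hat\alpha$ otherwise.

## IV. Analysis

We work under the conditions used in [2].

**Assumption 1.** There are positive constants $L,m,M$ and $\bar\rho<1$ such that, for all $\lambda,\tilde\lambda$ and all unit vectors $v\perp\mathbf 1$:

- $\|H(\lambda)-H(\tilde\lambda)\|\le L\|\lambda-\tilde\lambda\|$;
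- $1/M\le v'H(\lambda)v\le1/m$ and $m\le v'\bar H(\lambda)v\le M$;
- apart from the simple eigenvalue $1$, the eigenvalues of $P(\lambda)$ have modulus at most $\bar\rho$.

The condition number and the normalized initial gap are
$$K=M/m,\qquad \Delta=L^2M^3\,(q(\lambda_0)-q^*).$$
An iteration is *damped* if $\alpha_k<1$. We first record the upper bound, which follows the standard argument in [8], [9].

**Proposition 1.** *Under Assumption 1, let $\eta_0=3(1-\bar\rho)/(LM^2\sqrt n)$. Algorithm 2 with $\hat\alpha=1/K$ and $\eta\in[0,\eta_0]$ is a 1-local line search. For $\eta=0$,*
$$q(\lambda_k)-q^*\le(1-K^{-2})^k(q(\lambda_0)-q^*).$$
*For $\eta=\eta_0$, at most $1+K^2\log\big(1+nK\Delta/(1-\bar\rho)^2\big)$ iterations are damped.*

**Proof.** Property (U) is clear. Let $u$ be the projection of $d$ onto $\mathbf 1^\perp$. Then $q(\lambda+\alpha d)=q(\lambda+\alpha u)$, $\|u\|\le M\|g\|$ and $\|u\|^2\le Mg'\bar Hg$. Using $\|g\|^2\ge2(q(\lambda)-q^*)/M$,
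$$q(\lambda+d/K)-q(\lambda)\le-\frac{g'\bar Hg}{2K}\le-\frac{q(\lambda)-q^*}{K^2}.$$
Since $(1-t)f(t)=1-t^{N+1}$, we have $d'Hd\le(1+\bar\rho)g'\bar Hg$. Hence
$$q(\lambda+d)-q(\lambda)\le\Big(-\frac{1-\bar\rho}2+\frac{LM^2\|g\|}6\Big)g'\bar Hg ,$$
which is nonpositive when all $|g^i|\le\eta_0$. This proves (D) and the rate for $\eta=0$. For $\eta=\eta_0$, every damped iteration starts with a gap of at least $m\|g\|^2/2>m\eta_0^2/2$ and multiplies it by at most $1-K^{-2}$. The count follows. ∎

### A. Hard Networks

Fix $N\ge0$, $R\ge1$, $\kappa\ge100$ and $\omega\in[1,\kappa]$. The letter $C$, and $O(\cdot)$ inside proofs, refer to absolute constants. We take $b=0$ and specify each edge by its conductance, with $\psi_e(0)=\psi_e'(0)=0$. Thus $\lambda=0$ is optimal and $q^*=0$.

This is only a normalization. Replacing $\psi_e(y)$ by $\psi_e(y+y_0^e)-x_e(y_0^e)y$ and $b$ by $-g(\lambda_0)$ translates the problem so that the starting point is zero.

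**Backbone.** For each prime $p\equiv1\pmod{20}$, Lubotzky, Phillips and Sarnak [14] construct a connected 6-regular graph with $p(p^2-1)/2$ nodes and girth at least $2\log_5p$. All its adjacency eigenvalues other than $6$ have modulus at most $2\sqrt5$. We use such a graph with $p\ge5^{R+2}$, oriented arbitrarily, and give every edge the constant conductance $\kappa$.

We attach $G$ gadgets at *base* nodes whose pairwise distances are at least $2R+3$. Greedy selection finds these bases once the backbone has $6^{2R+3}G$ nodes. By the prime number theorem for arithmetic progressions, a total of $C^RG$ nodes suffices.

**Brake edges.** Put $\xi=\kappa^{-3}$. Let $w_{\rm br}$ be the continuous function that equals $1$ on $[4,7]$, equals $\kappa$ outside $(4-\xi,7+\xi)$, and is affine on the two remaining intervals. Set
$$c=(1-1/\kappa)(3+\xi)\in(2.9,3),\qquad \ell=7-c\in(4,4.1).$$
Integration gives
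$$\begin{aligned}
&x_{\rm br}(y)\ge\kappa(y-c)\ \text{ for all } y,\ \text{ with equality for } y\ge7+\xi,\\
&\psi_{\rm br}(y)\le\kappa y^2/2\ \text{ for all } y,\ \text{ with equality for } y\le4-\xi,\\
&3.9\kappa\le x_{\rm br}(y)\le4.2\kappa\ \text{ for } y\in[4,7+\xi].
\end{aligned}\tag{2}$$

**Load edges.** Define
$$\mu=1-\Big(\frac\omega{1+\omega}\Big)^{N+1},\qquad\text{so that}\qquad \frac1{1+\omega}\le\mu\le\frac{N+1}{1+\omega}, \tag{3}$$
and let $h=4/\mu-4\in(0,4\omega]$. For a scale $S\ge1$ put
$$w_{\rm ld}(y)=1+h\max\{0,\,2-|4y/S-6|\}.$$
The added tent is supported on $[S,2S]$ and has area $hS$. Thus $1\le w_{\rm ld}\le9\kappa$, and for $s\ge2$,
$$x_{\rm ld}(sS)=S(s+h),\qquad\psi_{\rm ld}(sS)=S^2\big(s^2/2+h(s-3/2)\big). \tag{4}$$

**Gadgets.** A gadget consists of a half and its mirror image. The mirror image is a copy attached to the same base with all edges reversed. There are three kinds of halves.

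- *Fast brake:* one node, with a brake edge into the base.
- *Load:* a triangle with edges of constant conductance $\omega/2$. Each of its nodes has a load edge into the base.
- *Slow brake*, used only when $\omega=\kappa$: a triangle with edges of constant conductance $\omega/2$. Each of its nodes has an edge of constant conductance $1$ into the base, and receives a brake edge from a leaf of its own.

**Lemma 1.** *There is an absolute constant $C_0$ such that every network of this form, with any number of gadgets, satisfies Assumption 1 with*
$$M=C_0,\qquad m=\frac1{C_0\kappa},\qquad L=C_0\kappa^4,\qquad\bar\rho=1-\frac1{C_0\omega}. \tag{5}$$
*In particular, $K=C_0^2\kappa$.*

**Proof.** Degrees are at most 12 and conductances are $\kappa^4$-Lipschitz, which gives $L$. Also $H\preceq2D\preceq120\kappa I$. Define
$$Q_\pm(v)=v'(D\pm B)v=\sum_{e=(i,j)}w_e(v^i\pm v^j)^2 .$$
Let $V_0$ and $V_1$ be the sums of $(v^i)^2$ over backbone nodes and over triangle nodes, respectively.

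Each gadget edge outside the triangles has conductance in $[1,9\kappa]$. It joins a node $i$ to a parent $j$ that is closer to the backbone, and
$$(v^i)^2\le2(v^i\pm v^j)^2+2(v^j)^2. \tag{6}$$
A parent lies either in the backbone or in a slow brake, and in the latter case $\omega=\kappa$. Since $v'Dv=\sum_ew_e((v^i)^2+(v^j)^2)$, we obtain for either sign
$$v'Dv\le2Q_\pm(v)+O(\kappa V_0+\omega V_1). \tag{7}$$

Because $6-2\sqrt5>1$, we have $\kappa V_0\le Q_+(v)$. The signless Laplacian of a triangle has least eigenvalue 1, so $\omega V_1\le2Q_+(v)$. By (7), every eigenvalue of $P$ is at least $-1+1/C$. Now $f(t)\ge1$ on $[0,1]$ and $f(t)\ge(1+t)/2$ on $[-1,0]$. Therefore $\bar H\succeq D^{-1}/(2C)\succeq I/(120C\kappa)$.

Next let $v$ sum to zero over the backbone. Then $\kappa V_0\le Q_-(v)$. Every node is within two hops of the backbone, so (6) gives $\|v\|^2=O(Q_-(v))$, and then (7) gives $v'Dv=O(\omega Q_-(v))$. By the Courant–Fischer theorem, the second largest eigenvalue of $P$ is at most $1-1/(C\omega)$.

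Finally, subtracting a constant from a vector $v\perp\mathbf 1$ preserves $Q_-(v)$ and cannot decrease $\|v\|$. Hence $v'Hv\ge\|v\|^2/C$ on $\mathbf 1^\perp$. On this subspace, $f(t)\le2/(1-t)$ gives $v'\bar Hv\le2v'H^\dagger v\le2C\|v\|^2$. ∎

Call a vector *balanced* if it vanishes on the backbone, takes opposite values at mirror nodes, and is invariant under rotating each triangle together with its leaves.

At a balanced $\lambda$, mirror edges have equal tensions, flows and conductances. Their contributions cancel at the base, so $g$ is balanced, and $D^{-1}$ and $D^{-1}B$ map balanced vectors to balanced vectors. Consequently $d$ is balanced, and its restriction to a gadget depends only on the state of that gadget. Moreover $q=\sum_\Gamma q_\Gamma$, where the *energy* $q_\Gamma$ is the sum of $\psi_e$ over the edges of gadget $\Gamma$.

All our starting points are balanced, so the gadgets interact only through the stepsize. A local search must then protect each of them separately.

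**Lemma 2.** *In an $R$-local run from a balanced point, the energy of every gadget is nonincreasing.*

**Proof.** Fix a gadget $\Gamma$, an iterate $\lambda$, and the search used at that iterate. Let $\tilde\lambda$ equal $\lambda$ on $\Gamma$ and zero elsewhere.

The $R$-hop neighborhood of a node $i$ meets at most one gadget. If it meets $\Gamma$, then $a_i(\tilde\lambda)=a_i(\lambda)$. Otherwise $a_i(\tilde\lambda)=a_i(0)=1$ by (U). Hence $\alpha(\lambda)\le\alpha(\tilde\lambda)$.

The function $F(t)=q(\tilde\lambda+td(\tilde\lambda))=q_\Gamma(\lambda+td(\lambda))$ is convex, and $F(\alpha(\tilde\lambda))\le F(0)$ by (D). Thus $F(\alpha(\lambda))\le F(0)$. ∎

### B. Strict Decrease Phase

The state of a fast brake is its tension $y$, and its energy is $2\psi_{\rm br}(y)$. Only the term $r=0$ of (1) survives on it, so
$$y_{k+1}=y_k-\alpha_k\,x_{\rm br}(y_k)/w_{\rm br}(y_k). \tag{8}$$
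By (2) and $w_{\rm br}\le\kappa$,
$$y_{k+1}-c\le(1-\alpha_k)(y_k-c)\quad\text{if }y_k\ge0,\qquad\text{with equality if }y_k\ge7+\xi. \tag{9}$$
In the window $[4,7]$, the direction is too long by a factor of order $\kappa$. A rule can steer any single brake out of this window. The next lemma shows that it cannot keep a staggered family out.

**Lemma 3.** *Let $\delta=1/(5\kappa)$, and start fast brakes $j=0,\dots,J$ at the tensions $c+\ell(1+\delta)^j$. For arbitrary stepsizes in $[0,1]$, put $\theta_k=\prod_{s<k}(1-\alpha_s)$. If $\theta_k\ge(1+\delta)^{-J}$, then some brake has $y_k\in[4,7]$ and $y_0\le7/\theta_k$.*

**Proof.** Take the largest integer $j$ with $\theta_k(1+\delta)^j\le1$. Then $0\le j\le J$, and brake $j$ has $y_0\le7/\theta_k$. The sequence $\tilde y_s=c+\theta_s\ell(1+\delta)^j$ is nonincreasing, and $7-\ell\delta<\tilde y_k\le7$.

Let $k_0\le k$ be the first index with $\tilde y_{k_0}\le7+\xi$. By (9), $y_{k_0}=\tilde y_{k_0}$. For $k_0\le s<k$ we have $\tilde y_s-\tilde y_{s+1}=\alpha_s(\tilde y_s-c)\ge3\alpha_s$. Therefore
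$$\sum_{s=k_0}^{k-1}\alpha_s\le\frac{\ell\delta+\xi}3\le\frac1{3\kappa}.$$
While $y_s\in[4,7+\xi]$, step $s$ lowers the tension by an amount between $0$ and $4.2\kappa\alpha_s$. Since $y_{k_0}>6.9$ and these amounts total at most $1.4$, the tension stays in that interval through time $k$. Applying (9) repeatedly gives $y_k\le\tilde y_k\le7$. ∎

**Theorem 1.** *Let $N\ge0$ and $R,T\ge1$ be integers, let $\kappa\ge100$ and $\omega\in[1,\kappa]$, and define $\mu$ by (3). There is a problem with at most $C^RT$ nodes and degrees at most 12, satisfying Assumption 1 with the constants (5), and a starting point, such that:*

*(a) For every $\sigma$ and $\beta$, ADD-$N$ with Algorithm 1 reaches an exact minimizer in two iterations.*

*(b) Every $R$-local run has $\alpha_k\le4/\kappa$ for $k<T$, and*
$$q(\lambda_k)-q^*\ \ge\ \frac\mu{80}\Big(1-\frac{4\mu}\kappa\Big)^{2k}\big(q(\lambda_0)-q^*\big)\qquad\text{for }k\le T. \tag{10}$$

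**Proof.** Use the fast brakes of Lemma 3 with $J=25T$, and one load whose load edges start at tension $4S$. The load has energy $6\psi_{\rm ld}(y)$. By (1), its tension moves in the direction
$$d_y=-\frac{x_{\rm ld}(y)}{w+\omega}\sum_{r=0}^N\Big(\frac\omega{w+\omega}\Big)^r,\qquad w=w_{\rm ld}(y).$$
The factor multiplying $-x_{\rm ld}(y)$ decreases in $w$ and equals $\mu$ at $w=1$. Since $\mu(4+h)=4$, equation (4) gives
$$d_y=-4S\ \text{ at }y=4S,\qquad -4S\le d_y\le0\ \text{ on }[0,4S],\qquad d_y=-\mu y\ \text{ on }[0,S]. \tag{11}$$

*Part (a).* Consider the quantity $q(\lambda_0+d)-q(\lambda_0)-\frac12g'd$. By (4) and (11), the load contributes
$$-6S^2(8+2.5h)+12S^2(4+h)=-3hS^2 .$$
The contribution of the brakes does not depend on $S$. Choose $S$ so large that the total is negative and the brakes have total initial energy at most $12S^2$. Then
$$q(\lambda_0)\le S^2(60+15h)=60S^2/\mu. \tag{12}$$

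As $g'd<0$ and $\sigma<1/2$, Algorithm 1 accepts the first unit step. This step takes the load to zero and, by (9), takes every brake to a tension $y\le c<4-\xi$. In that range the brakes are quadratic and (8) is an exact Newton iteration. The second unit step therefore reaches $\lambda=0$ and changes $q$ by exactly $\frac12g'd$, so it is accepted as well.

*Part (b).* Suppose $k<T$ and $\alpha_s\le4/\kappa$ for all $s<k$. Since
$$(1+\delta)^{25}(1-4/\kappa)\ge(1+5/\kappa)(1-4/\kappa)\ge1,$$
we have $\theta_k\ge(1-4/\kappa)^T\ge(1+\delta)^{-J}$. Lemma 3 provides a brake with $y_k\in[4,7]$. Its energy does not increase, by Lemma 2, so (2) forces $y_{k+1}\ge-7$. By (8) and (2), $3.9\kappa\alpha_k\le14$. Hence $\alpha_k\le4/\kappa$, which completes the induction.

By (11), each of these steps lowers the tension of the load by at most $16S/\kappa<S/2$. Once the tension is at most $S$, each step multiplies it by at least $1-4\mu/\kappa$. At time $k\le T$ it is therefore at least $\frac S2(1-4\mu/\kappa)^k$. Since $\psi_{\rm ld}(y)\ge y^2/2$,
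$$q(\lambda_k)\ge\tfrac34S^2(1-4\mu/\kappa)^{2k}.$$
Together with (12), this gives (10). ∎

To read (10) as an iteration bound, note that $\mu\ge1/(2\omega)$ and $(1-4\mu/\kappa)^{2k}\ge e^{-9\mu k/\kappa}$. Let $\epsilon\le(160\omega)^{-2}$. Reaching relative accuracy $\epsilon$ at a time $k\le T$ then requires $k\ge\kappa\log(1/\epsilon)/(18\mu)$. With $\omega=\kappa$, every local run thus needs at least
$$T=\Big\lceil\frac{\kappa^2\log(1/\epsilon)}{18(N+1)}\Big\rceil$$
iterations on the problem built for this $T$. For fixed $N$, this matches Proposition 1 up to a constant factor.

A large separation remains when the network is well connected. With $\omega=1$, the coefficient $\bar\rho$ is an absolute constant, and the bound is $\Omega(K\log(1/\epsilon))$ uniformly in $N$.

Some limit on $R$ is necessary, since a node that sees the whole network can run Algorithm 1. Our networks have diameter $O(R+\log T)$, so $R$ may be a constant fraction of the diameter.

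### C. Reaching the Unit Stepsize Phase

A fast brake decays quickly while it waits for its turn. To last for $\kappa^2$ iterations, the preceding construction therefore needs an initial gap exponential in $\kappa$. Slow brakes remove this need. We make no claim about Algorithm 1 on the resulting problems.

**Theorem 2.** *Let $\kappa\ge\max\{100,N+1\}$, $\omega=\kappa$ and $R,T\ge1$. There is a problem with at most $C^RT$ nodes and degrees at most 12, satisfying Assumption 1 with the constants (5), and a starting point with*
$$\Delta\le C\kappa^{12}\exp\big(54(N+1)T/\kappa^2\big),$$
*such that every $R$-local run has $\alpha_k\le40/\kappa$ for all $k<T$.*

**Proof.** The state of a slow brake is $(y,z)$, where $y$ is the tension of its brake edges and $z$ is the value of $\lambda$ on the triangle of its first half. Its energy is $6(z^2/2+\psi_{\rm br}(y))$. Write $x=x_{\rm br}(y)$ and $w=w_{\rm br}(y)$, and define
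$$t_{-1}=\frac xw,\qquad t_0=\frac{z-x}{1+\kappa+w},\qquad t_{r+1}=\frac{\kappa t_r+wt_{r-1}}{1+\kappa+w}\quad(r\ge0).$$
On the first half, $(D^{-1}B)^rD^{-1}g$ equals $t_r$ on the triangle and $t_{r-1}$ on the leaves. The state therefore moves in the direction
$$d_y=t_N-t_{-1},\qquad d_z=-\sum_{r=0}^Nt_r. \tag{13}$$

*Step 1: motion before the window.* Let $\gamma\in(0,1)$ solve $(1+2\kappa)\gamma^2=\kappa(1+\gamma)$, or equivalently $\kappa(1-\gamma)=\gamma^2/(1+2\gamma)$. The last expression is at most $1/3$. Hence $\gamma>0.99$, and the expression is then at least $1/4$. Define
$$\zeta=1+(2+1/\kappa)\gamma,\qquad\nu=1-\gamma^{N+1}.$$
It follows that
$$2.9\le\zeta\le3.1,\qquad\frac1{4\kappa}\le1-\gamma\le\nu\le\frac{N+1}{3\kappa},\qquad\kappa\zeta=\frac\gamma{1-\gamma}.$$

Suppose $y\ge7+\xi$ and $z=\zeta\kappa(y-c)$. Then $t_r=\gamma^{r+1}(y-c)$, and (13) gives $d_y=-\nu(y-c)$ and $d_z=-\nu z$. A step of size $\alpha$ thus multiplies both $y-c$ and $z$ by $1-\nu\alpha$.

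*Step 2: motion near the window.* Let $\bar x=x_{\rm br}(7+\xi)\in[4\kappa,4.2\kappa]$, and consider the box
$$\mathcal B=\{4\le y\le7+\xi,\quad 5\kappa\le z\le\zeta\bar x\}.$$
We claim that on $\mathcal B$,
$$0\le-d_z\le14\kappa,\qquad\frac{0.3}\kappa\le-d_y\le4.2\kappa,\qquad\text{and}\quad -d_y\ge3.5\kappa\ \text{ if }y\le7. \tag{14}$$

On $\mathcal B$ we have $0<x<z\le14\kappa$. Hence all $t_r$ are positive, and $t_0,t_1\le z/\kappa\le14$. The recursion gives $t_r\le\max\{t_0,t_1\}$ for all $r\ge0$. Since $N+1\le\kappa$, both upper bounds in (14) follow. If $y\le7$, then $w=1$ and $-d_y\ge3.9\kappa-14\ge3.5\kappa$.

If $y>7$, then $0\le\bar x-x\le\kappa\xi=\kappa^{-2}$. Using $w\le\kappa$ and $\kappa(\zeta-1)/(1+2\kappa)=\gamma$,
$$w(t_{-1}-t_0)\ \ge\ x-\frac\kappa{1+2\kappa}(\zeta\bar x-x)\ \ge\ (1-\gamma)\bar x-2\kappa^{-2}\ \ge\ 0.9 .$$
Thus $t_{-1}-t_0\ge0.9/\kappa$, and
$$t_{-1}-t_1=\frac{(1+\kappa)t_{-1}-\kappa t_0}{1+\kappa+w}\ge\frac{t_{-1}-t_0}3\ge\frac{0.3}\kappa .$$
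As $t_N\le\max\{t_0,t_1\}$, this proves (14).

*Step 3: a brake in the window limits the stepsize.* Let $(y,z)\in\mathcal B$ with $y\le7$, and consider a step of size $40/\kappa$. The new tension is at most $7-140=-133$. By (2), $\psi_{\rm br}$ rises by at least $\kappa(133^2-7^2)/2=8820\kappa$. The term $z^2/2$ falls by at most $(40/\kappa)z|d_z|\le7840\kappa$.

The energy therefore increases. By convexity it also increases for every longer step. By Lemma 2, such a state forces $\alpha_k\le40/\kappa$.

*Step 4: some brake is always in the window.* Put $\delta=\nu/(10\kappa)$, so that $\xi\le1/(40\kappa^2)\le\delta\le10^{-3}$. Let $J=800T$, and start slow brakes $j=0,\dots,J$ at
$$y_0=c+\ell(1+\delta)^{j-1},\qquad z_0=\zeta\kappa(y_0-c).$$
Suppose $k<T$ and $\alpha_s\le40/\kappa$ for all $s<k$. With $\Theta_k=\prod_{s<k}(1-\nu\alpha_s)$,
$$\Theta_k\ge(1-400\delta)^T\ge(1+\delta)^{-J},$$
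because $(1+800\delta)(1-400\delta)\ge1$.

Take the largest integer $j$ with $\Theta_k(1+\delta)^j\le1$, so that $0\le j\le J$. Set $\tilde y_s=c+\Theta_s\ell(1+\delta)^{j-1}$. Then $3\delta\le7-\tilde y_k\le9\delta$.

Let $k_0\le k$ be the first index with $\tilde y_{k_0}\le7+\xi$. By Step 1, brake $j$ has
$$y_{k_0}=\tilde y_{k_0}>6.9,\qquad z_{k_0}=\zeta\kappa(y_{k_0}-c)\in[8\kappa,\zeta\bar x].$$
For $k_0\le s<k$, the decrement $\tilde y_s-\tilde y_{s+1}$ lies between $3\nu\alpha_s$ and $5\nu\alpha_s$. Hence $\tau=\sum_{s=k_0}^{k-1}\alpha_s$ satisfies
$$\tau\le\frac{10\delta}{3\nu}=\frac1{3\kappa},\qquad\text{and}\qquad\tau\ge\frac{3\delta}{5\nu}=\frac{0.06}\kappa\quad\text{if }y_{k_0}>7 .$$

By (14) and induction on $s$, the state stays in $\mathcal B$ through time $k$. Indeed, both coordinates are nonincreasing, $y$ falls by at most $1.4$, and $z$ falls by less than $5$. If $y_{k_0}>7$, then $y$ falls by at least $0.018/\kappa^2>\xi$. In either case $y_k\le7$, and Step 3 gives $\alpha_k\le40/\kappa$.

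*Step 5: the initial gap.* Brake $j$ has initial energy $O(\kappa^2(1+\delta)^{2j})$. Thus
$$q(\lambda_0)=O(\kappa^2\delta^{-1}e^{2J\delta})=O(\kappa^4e^{2J\delta}).$$
Finally, $2J\delta=160T\nu/\kappa\le54(N+1)T/\kappa^2$ and $L^2M^3=O(\kappa^8)$. ∎

Given $\bar\Delta\ge C^2\kappa^{24}$, take $T=\lfloor\kappa^2\log\bar\Delta/(108(N+1))\rfloor$. Then $\Delta\le\bar\Delta$, and for fixed $N$ no unit step occurs during the first $\Omega(K^2\log\bar\Delta)$ iterations. For fixed $R$, the quantities $n$, $K$ and $1/(1-\bar\rho)$ are polynomial in $\bar\Delta$. Proposition 1 then gives the matching bound of $O(K^2\log\bar\Delta)$ damped iterations.

### D. Memory and Repeated Consensus

Definition 1 allows one consensus operation per iteration and requires descent at all points. We now relax both conditions for anonymous nodes.

The *view* of a node is the isomorphism class of its rooted $R$-hop subnetwork, labeled with the costs, the rates and the current dual variables. An edge with cost $\phi(x)$ is identified with the reversed edge with cost $\phi(-x)$.

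**Definition 2.** In an *anonymous protocol of radius $R$*, all nodes run the same deterministic program. The program may depend on $N$ and on the constants of Assumption 1, but not on $n$. Each iteration consists of finitely many rounds. In each round, every node submits a real number and all nodes learn the minimum. A submission may depend on the node's present and past views and on all earlier minima. The minima determine when the iteration ends and which $\alpha_k\in[0,1]$ is used. There is no other communication.

The protocol is *monotone* if $q(\lambda_{k+1})\le q(\lambda_k)$ along each of its runs, on every problem satisfying Assumption 1 with those constants. It is *weakly monotone* if the same holds for the inequality $q(\lambda_k)\le q(\lambda_0)$.

Property (U) is not required here. The inequality $q(\lambda_k)\le q(\lambda_0)$ is also guaranteed by the nonmonotone line searches of [15], [16].

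**Theorem 3.** *Consider anonymous protocols of radius $R$ for the constants (5).*

*(a) The conclusions of Theorem 1(b) and Theorem 2 hold for every monotone protocol.*

*(b) On the problem of Theorem 1 with $T\ge\kappa$, every weakly monotone protocol satisfies $q(\lambda_k)-q^*\ge0.45\,(q(\lambda_0)-q^*)$ for $k\le\kappa/40$, and $q(\lambda_k)-q^*>\frac12(q(\lambda_0)-q^*)$ in particular throughout $k\le\kappa/40$ by the sharper estimate (15) below.*

**Proof.** Fix a gadget $\Gamma$ and an integer $r\ge1$. On a sufficiently large backbone, build a second network with $r$ copies of $\Gamma$ and one copy of every other gadget, all in their original starting states. By Lemma 1 it has the same constants.

The backbones have girth at least $2R+4$, so their $R$-hop neighborhoods are regular trees. Backbone costs are even, so the orientation of these trees is invisible. A view is therefore determined by the nearby gadget, its state, and the node's position in it or distance to its base. All nodes with no gadget nearby have the same view. Such nodes exist in both networks, at distance $R+1$ from a base.

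The two networks thus have the same set of positions. By induction over rounds, nodes in corresponding positions have identical histories, and the two runs produce the same minima and stepsizes. Writing $q_{\Gamma,k}$ for the energy of $\Gamma$ at time $k$ in the original run, the objective in the second run is
$$q(\lambda_k)+(r-1)\,q_{\Gamma,k}.$$
Let $r\to\infty$. Monotonicity gives $q_{\Gamma,k+1}\le q_{\Gamma,k}$. This is the conclusion of Lemma 2, which was our only use of Definition 1. Part (a) follows.

Weak monotonicity gives $q_{\Gamma,k}\le q_{\Gamma,0}$ in the same way. Suppose $\theta_k\ge0.9$. Since $(1+\delta)^{-J}\le(1-4/\kappa)^T<0.9$, Lemma 3 provides a brake with $y_k\in[4,7]$ and $y_0\le7/\theta_k$. By (2), $y_{k+1}\ge-7/\theta_k$. Hence $3.9\kappa\alpha_k\le14/\theta_k$, and
$$\theta_k-\theta_{k+1}=\alpha_k\theta_k\le4/\kappa.$$
By induction, for $k\le\kappa/40$ we have $\theta_k\ge0.9$ and $\sum_{s<k}\alpha_s\le1/9$. By (11), the tension of the load is still at least $3.5S$. From (4) and (12),
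$$\frac{q(\lambda_k)-q^*}{q(\lambda_0)-q^*}\ \ge\ \frac{36.75+12h}{60+15h}\ >\ 0.6 . \tag{15}$$
This proves both inequalities in (b). ∎

The proof uses the fact that a minimum ignores multiplicities. With private random bits, minima can estimate sums [17], and Theorem 3 does not cover such protocols.

## V. Conclusion

We studied line searches for ADD-$N$ that take the minimum of local proposals in $[0,1]$, never increase the dual objective, and return one at the optimum. For fixed $N$, any fixed radius, large $K$ and small enough $\epsilon$, their optimal worst-case iteration count is $\Theta(K^2\log(1/\epsilon))$. A fixed stepsize already attains it. The lower bound holds on problems that centralized backtracking solves in two iterations, so recovering the two classical properties of the Armijo rule does not make a local search equivalent to the centralized one.

The hard costs are specially constructed. The results do not say that centralized backtracking has a better worst case, or that local searches are slow on typical data. They do show that a better guarantee requires leaving the models considered here, for example by aggregating sums, using different stepsizes at different nodes, or changing the direction. Whether the factor $1/(N+1)$ in the lower bounds is optimal remains open.
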